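# Optimal data-dependent compression of random features for every kernel spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature maps make kernel methods usable on large data sets, but approximating the kernel matrix accurately takes many features. Agrawal, Campbell, Huggins and Broderick proposed drawing a large pool of features and keeping a small weighted subset, chosen from a sample of the data. Their guarantee of mean squared entrywise error $\epsilon$ asks for at least order $\epsilon^{-2}$ sampled datapoints, and its feature count involves a data-dependent geometric constant. We determine the smallest error that any such method can guarantee with $J$ features and $n$ datapoints, as a function of the eigenvalues of the kernel matrix. The answer is sharp up to absolute constant factors in the error and in $J$. We give an algorithm that needs no knowledge of the spectrum and reaches the optimal feature count after reading $O(1/\epsilon)$ datapoints. For eigenvalues of order $a^{-\alpha}$, the optimal error is of order $J^{-\alpha}(\log J)^{\alpha+1}+J^{-1}n^{1/\alpha-1}$.

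## 1 Introduction

Training a kernel machine on $N$ observations involves an $N\times N$ matrix, which is out of reach when $N$ is large. Random feature maps [16] replace this matrix with a product of two thin factors. The construction is simple and ignores the data. Its mean squared error, however, falls only like the reciprocal of the number of features, and training cost typically grows with the square of that number.

Agrawal et al. [1] proposed to recover some of this cost by compression. They draw $J_+$ features, evaluate them on a sample of the data, and use a coreset algorithm [6] to select and reweight $J\ll J_+$ of them. Only the selected features are ever computed on the full data set. Their main theorem bounds the resulting Frobenius error, but it leaves two gaps. Its sample size is roughly $J_+^2$, although their experiments suggest that far less is enough. Its feature count is logarithmic in $J_+$ only up to a data-dependent factor, and we show that this factor is large.

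How many features and how many datapoints does compression really need? We answer both parts together. The optimal error is a sum of two explicit functions of the kernel spectrum, one reflecting the budget of features and the other the budget of data. Our algorithm reproduces a chosen set of entries of the sampled kernel matrix exactly, in its eigenbasis, and keeps the weights random in all other directions. This randomness also protects against the part of the data that was never read. We prove matching lower bounds spectrum by spectrum, even for methods that read data adaptively and use negative weights.

## 2 Preliminaries and related work

Let $x_1,\dots,x_N\in\mathbb R^p$ be the data. Let $k(x,x')=\mathbb E_\zeta[\phi(x,\zeta)\phi(x',\zeta)]$ with $|\phi|\le1$, and let $K$ be the kernel matrix. For *random Fourier features* (RFF), $\phi=\cos(\omega^Tx+\vartheta)$, where $\omega\sim Q$ and $\vartheta$ is uniform on $[0,2\pi]$. This gives a stationary kernel normalized to $k(x,x)=1/2$. Independent draws $\zeta_1,\dots,\zeta_{J_+}$ define the matrix $Z_+=(\phi(x_i,\zeta_j)/\sqrt{J_+})_{i,j}$, whose rows we denote by $z_i$.

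A compression is a weight vector $w\in\mathbb R^{J_+}$ with $\|w\|_0\le J$. When $w\ge0$, the compressed feature matrix $Z$ consists of the selected columns of $Z_+$, multiplied by $\sqrt{w_j}$. Write $G=Z_+^TZ_+/N$, and let $\circ$ denote the entrywise product. The error is

$$
L(w):=\frac1{N^2}\big\|Z_+Z_+^T-Z_+\operatorname{diag}(w)Z_+^T\big\|_F^2=(w-\mathbf 1)^T(G\circ G)(w-\mathbf 1).\tag{1}
$$

The matrix $G$ has the same nonzero eigenvalues as the normalized kernel matrix $Z_+Z_+^T/N$.

Theorem 3.2 of Agrawal et al. [1] concerns Frank–Wolfe run on $S$ random pairs of datapoints. Under genericity assumptions, it gives $L(w)\le\epsilon$ with probability $1-\delta$ when

$$
J=\Omega\Big(\frac{\log J_+}{\log(1/\nu)}\Big),\qquad
S=\Omega\Big(\frac{c_\delta}{\epsilon^2}\Big[\frac{\log(1/\epsilon)}{\log\nu}\Big]^4\log J_+\Big).\tag{2}
$$

Here $\nu<1$ is defined through a polytope built from the data and the features. In Appendix E we show that, under those assumptions and for $S\ge J_+$, the first condition requires $J=\Omega(\min\{J_+,N^2\})$. Thus (2) certifies more than a constant factor of compression only when $J_+\gg N^2$.

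Two other approaches apply to (1). The first is *importance sampling*. Leverage scores give strong guarantees for ridge regression and regularized spectral approximation [2, 3]. In Frobenius norm, however, unbiased independent sampling has expected error at least $((\operatorname{tr}G)^2-\|G\|_F^2)/J$, whatever the probabilities [9]. For related sampling bounds in operator norm, see [14].

The second is *kernel quadrature*, with the feature index as the integration variable. Thinning, recombination and convex reweighting can all beat the Monte Carlo rate [10, 11, 12]. The strongest general bound we know is due to Neumayer, Schäfer and Ullrich [15, Theorem 1.4]. Applied to (1), it gives $O(m)$ nonnegative weights with

$$
L(w)\le\frac1m\sum_{i>m}\mu_i,\tag{3}
$$

where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $J_+\,G\circ G$. This construction needs $G$, and hence every feature on every datapoint. Moreover, the kernel spectrum does not determine the $\mu_i$, and (3) can be polynomially larger than the rate we prove. Appendix E gives an example, and shows that a variant of our algorithm also attains (3) up to a constant factor and our sampling term.

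## 3 Random feature compression via balanced rounding

We now describe a compression algorithm that reads $n$ random rows of $Z_+$. With $n=2S$, it evaluates the pool on as many datapoints as the method of [1]. We derive it in Section 3.1 and state its guarantees, together with the lower bounds, in Section 3.2.

### 3.1 Algorithm derivation

Suppose first that $G=\sum_a\lambda_av_av_a^T$ is known. Then

$$
L(w)=\sum_{a,b}\lambda_a\lambda_b\,\langle v_a\circ v_b,\,w-\mathbf 1\rangle^2.\tag{4}
$$

With $O(m)$ features we can make $m$ terms of this sum vanish and treat the others by importance sampling. Combining exactness on a subspace with a density adapted to the remainder is familiar from sampling recovery and quadrature [8, 12, 15]. The difficulty here is that the variance of (4) involves fourth powers of eigenvector entries, which the eigenvalues do not control.

To remove these, attach a number $c_a\ge0$ to each eigenvalue and cancel the terms with $c_ac_b<1$. For each feature $j$, the remaining terms satisfy

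$$
\sum_{c_ac_b\ge1}\lambda_a\lambda_bv_{aj}^2v_{bj}^2\le\rho_j^2,\qquad \rho_j:=\sum_ac_a\lambda_av_{aj}^2 .
$$

Sampling in proportion to $\rho_j$ gives variance of order $(\sum_j\rho_j)^2/m$, and $\sum_j\rho_j=\sum_ac_a\lambda_a$ does not depend on the eigenvectors. For $\lambda_1\ge\dots\ge\lambda_r>0$ we therefore define

$$
\Psi_m(\lambda):=\min\Big\{\sum_ac_a\lambda_a:\ c\in[0,\infty)^r,\ \#\{(a,b):c_ac_b<1\}\le m\Big\},
$$

where pairs are ordered and may have $a=b$. We also set

$$
\tau_n(\lambda):=\sum_a\min\{\lambda_a,1/n\},\qquad T_d:=\sum_{a>d}\lambda_a .
$$

For a positive semidefinite matrix, these symbols refer to its positive eigenvalues. Neither $\Psi_m$ nor $\tau_n$ increases when eigenvalues are lowered or removed. Appendix C verifies that

$$
T_0T_m\le\Psi_m^2\le T_0^2,\qquad T_d\le\Psi_{d^2}\le2\sqrt{T_0T_d}.\tag{5}
$$

Three changes turn this plan into an algorithm. We replace $G$ by a sample estimate, and we relax the counting constraint to a convex one. We also mix the sampling probabilities with uniform ones, which limits the error from directions that the sample misses. The quantity $\tau_n$ will bound the mass of those directions.

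> **Algorithm 1** (Compression by balanced rounding)
>
> **Input:** access to the rows of $Z_+$, and budgets $J\ge9$ and $n\ge1$. Set $m=\lfloor J/9\rfloor$.
>
> 1. Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,N\}$. Compute the positive eigenvalues $\hat\lambda_a$ and orthonormal eigenvectors $\hat v_a$ of $\hat G=\frac1n\sum_sz_{i_s}z_{i_s}^T$.
> 2. Minimize $\sum_ac_a\hat\lambda_a$ over $c\ge0$ subject to $\sum_{a,b}(1-\sqrt{c_ac_b})_+\le m$. Call the minimizer $\hat c$ and the value $\psi$. Let $H=\{(a,b):\hat c_a\hat c_b<1/4\}$.
> 3. Set $\rho_j=\sum_a\hat c_a\hat\lambda_a\hat v_{aj}^2$ and $q_j=\min\{1,\ m/J_++m\rho_j/\psi\}$, with $0/0=0$.
> 4. Round $q$ to a random vector $X$ by Lemma A.1. Writing $w_j=X_j/q_j$, preserve the linear forms $\sum_jX_j$, $\sum_jw_j$, and $\langle\hat v_a\circ\hat v_b,w\rangle$ for $(a,b)\in H$.
>
> **Output:** $w$.

Step 4 is a form of Bansal's sub-isotropic rounding [4]. It solves at most $J_+$ semidefinite programs of order $O(J)$, so the cost of selecting $w$ does not depend on $N$. We treat the eigendecompositions and convex programs as exact.

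### 3.2 Theoretical results

Our only assumption on the features is boundedness, which holds for every draw of $Z_+$ in Section 2.

**Assumption 3.1.** Every entry of $Z_+$ has absolute value at most $J_+^{-1/2}$.

**Theorem 3.2.** *Under Assumption 3.1, the output of Algorithm 1 satisfies $w\ge0$, $\|w\|_0\le J$, $\sum_jw_j=J_+$ and $\mathbb Ew=\mathbf 1$. With $m=\lfloor J/9\rfloor$,*

$$
\mathbb E\,L(w)\le700\,\frac{\Psi_m(G)^2+\tau_n(G)}{m}.
$$

The proof is in Appendix A. Two corollaries put the result in the form used in [1].

**Corollary 3.3.** *Let $\epsilon,\delta\in(0,1)$, and suppose $\Psi_m(G)^2\le m\epsilon\operatorname{tr}G$. By reading $O(\epsilon^{-1}\log(2/\delta))$ rows, one can find $w\ge0$ with $\|w\|_0\le J$ such that $L(w)=O(\epsilon)$ with probability at least $1-\delta$. The constants are absolute.*

*Proof.* By (5), $T_m\le m\epsilon$. Also $\tau_n\le m/n+T_m$ and $\operatorname{tr}G\le1$. A run with $n=\lceil1/\epsilon\rceil$ therefore has $L\le\epsilon':=4200\epsilon$ with probability at least $1/2$. Make $\ell=\lceil\log_2(2/\delta)\rceil$ independent runs. Keep the one with the least mean squared error on $S$ fresh uniformly random matrix entries.

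Each squared error is at most $(\|w-\mathbf 1\|_1/J_+)^2\le4$. By Chernoff's bounds, a run with $L\le\epsilon'$ scores below $2\epsilon'$, and a run with $L>4\epsilon'$ scores above $2\epsilon'$, each except with probability $e^{-S\epsilon'/12}$. Take $S=\lceil12\log(2\ell/\delta)/\epsilon'\rceil$ and apply a union bound. ∎

**Corollary 3.4.** *If $Z_+$ is drawn as in Section 2, then*

$$
\mathbb E\,\frac{\|K-ZZ^T\|_F^2}{N^2}=O\Big(\frac{\Psi_m(K/N)^2+\tau_n(K/N)}m+\frac1{J_+}\Big).
$$

*Proof.* The matrix $Z_+Z_+^T/N$ is an average of $J_+$ independent matrices $yy^T$ with $\|y\|\le1$ and mean $K/N$. Its mean squared Frobenius distance from $K/N$ is thus at most $1/J_+$. Lemma A.2(a) gives $\mathbb E\Psi_m(G)^2\le2\Psi_m(K/N)^2+5/J_+$. Since $\tau_n$ is the trace of a concave function of the matrix, $\mathbb E\tau_n(G)\le\tau_n(K/N)$. Now use Theorem 3.2 and the triangle inequality. ∎

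We next show that neither term of Theorem 3.2 can be improved. A *$(J,n)$-procedure* reads at most $n$ rows of $Z_+$, possibly adaptively and at random, and returns a real vector $w$ with $\|w\|_0\le J$. Let

$$
\mathcal E(J,n,\lambda):=\inf_{\text{procedures}}\ \sup_{Z_+}\ \mathbb E\,L(w).
$$

The supremum is over matrices of any size that satisfy Assumption 3.1 and for which $G$ has rank at most $r$ and $a$th eigenvalue at most $\lambda_a$. The procedure may depend on $\lambda$.

**Theorem 3.5.** *Let $J\ge9$ and $m=\lfloor J/9\rfloor$. For every $\lambda$ with $1/4\le T_0\le1$ and $T_1\ge1/n$,*

$$
2^{-17}\min\Big\{\|\lambda\|_2^2,\ \frac{\Psi_{65J}^2+\tau_n}{J}\Big\}\le\mathcal E(J,n,\lambda)\le\min\Big\{\|\lambda\|_2^2,\ 700\,\frac{\Psi_m^2+\tau_n}{m}\Big\}.
$$

The proof is in Appendix B. The term $\|\lambda\|_2^2$ corresponds to returning $w=0$. The condition on $T_0$ is a normalization, since $\operatorname{tr}(K/N)=1/2$ for RFF. The condition on $T_1$ excludes only spectra within $1/n$ of rank one.

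**Corollary 3.6.** *In the setting of Theorem 3.5, with $r$ sufficiently large, the following hold.*

*(a) If $\lambda_a\asymp a^{-\alpha}$ with $\alpha>1$, then*

$$
\mathcal E(J,n,\lambda)\asymp\frac{(\log J)^{\alpha+1}}{J^{\alpha}}+\frac1{J\,n^{1-1/\alpha}}.
$$

*(b) If $\lambda_a\asymp\exp(-\gamma a^\beta)$ with $\gamma>0$ and $0<\beta\le1$, then $\Theta(\log^{2/\beta}(1/\epsilon))$ features are necessary and sufficient for error $\epsilon$, as $\epsilon\to0$. Reading $O(1/\epsilon)$ rows suffices.*

The constants depend only on the decay parameters and on the constants in the hypothesis. Appendix C has the calculation, and Table 1 compares part (a) with earlier guarantees.

**Table 1.** Requirements of each guarantee for error $O(\epsilon)$ when $\lambda_a=O(a^{-\alpha})$.

| Guarantee | Features $J$ | Rows of $Z_+$ read |
|---|---|---|
| Uniform subsampling | $O(1/\epsilon)$ | $0$ |
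| Frank–Wolfe bound (2), with $S\ge J_+$ | $\Omega(\min\{J_+,N^2\})$ | $\Omega(1/\epsilon^2)$ draws |
| Quadrature bound (3) | $\Omega(\epsilon^{-2/(\alpha+1)})$ on some inputs | $N$ |
| Theorem 3.2 | $O(\epsilon^{-1/\alpha}\log^{1+1/\alpha}(1/\epsilon))$, optimal | $O(1/\epsilon)$ |

The hard instances behind Theorem 3.5 are general bounded feature matrices. Our last result shows that both exponents in Corollary 3.6(a) persist for RFF with a pool of polynomial size, on data chosen independently of the features.

**Theorem 3.7.** *Consider RFF where $Q$ has a density. Let $\alpha>1$ and $J_+\ge4J$. Call a data set $\alpha$-regular if the $a$th eigenvalue of $K/N$ is at most $a^{-\alpha}$ for all $a$. There is $c_\alpha>0$ such that the following hold.*

*(a) On some $\alpha$-regular data set, with probability at least $1/3$ over the features, every real $w$ with $\|w\|_0\le J$ has $L(w)\ge c_\alpha J^{-\alpha}\log^{1-\alpha}(eJ_+/J)$.*

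*(b) Every procedure that sees all frequencies and phases, reads $n$ datapoints and keeps $J$ features has $\mathbb EL(w)\ge c_\alpha J^{-1}n^{1/\alpha-1}$ on some $\alpha$-regular data set.*

The proof is in Appendix D.

## 4 Conclusion

We have characterized the worst-case error of random feature compression in terms of the kernel spectrum, the number of features kept and the number of datapoints read. The characterization replaces the geometric constant of [1] with an explicit quantity, and it lowers the sample size from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. These guarantees are for a new selection rule, which we have not tested experimentally. It remains open whether Frank–Wolfe, or another method with equally cheap steps, attains the same rates. The exact logarithmic factor for a specific family such as Gaussian RFF is also open.

## A Proof of Theorem 3.2

The first lemma is a second-moment version of sub-isotropic rounding [4, 5], with steps taken to the boundary as in the cube method [7]. We include a proof to fix the constants.

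**Lemma A.1.** *Given $q\in[0,1]^{J_+}$ and at most $\ell$ linear forms, where $\ell\ge1$, there is a random $X\in[0,1]^{J_+}$ such that:*

- *every form takes the same value at $X$ as at $q$;*
- *fewer than $2\ell$ coordinates of $X$ lie in $(0,1)$;*
- *$\mathbb EX=q$ and $\operatorname{Cov}(X)\preceq2\operatorname{diag}(q_j(1-q_j))$.*

*Proof.* Let $V\subseteq\mathbb R^{2\ell}$ be a subspace of dimension at least $\ell$. We claim that some $U\succeq0$ of trace one, with range in $V$, satisfies $U\preceq2\operatorname{diag}U$. Otherwise, strict separation from the positive semidefinite cone gives $Y\succeq0$ with $\langle Y,2\operatorname{diag}U-U\rangle<0$ for all such $U$. By compactness we may take $Y\succ0$. Then $Y-2\operatorname{diag}Y$ is positive definite on $V$. So the positive definite matrix $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has $\ell$ eigenvalues above $2$. Its trace is $2\ell$, a contradiction.

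Start a walk at $q$. While there are at least $2\ell$ fractional coordinates, choose $2\ell$ of them. Let $V$ consist of the directions supported on these coordinates that annihilate all the forms. Take $U=\sum_i\sigma_if_if_i^T$ as above, with $\sigma_i>0$ and unit vectors $f_i\in V$. Let $s_i^+,s_i^->0$ be the longest steps along $f_i$ and $-f_i$ that stay in the cube.

Choose $i$ with probability proportional to $\sigma_i/(s_i^+s_i^-)$. Move by $s_i^+f_i$ or $-s_i^-f_i$, with the probabilities that give mean zero. Given $i$, the step has second moment $s_i^+s_i^-f_if_i^T$, so its overall covariance is a multiple of $U$.

Every step fixes another coordinate at $0$ or $1$, so the walk stops within $J_+$ steps, at a point $X$. Summing the covariances of the martingale increments gives $\operatorname{Cov}(X)\preceq2\operatorname{diag}(\operatorname{Var}X_j)$. Finally, $\operatorname{Var}X_j\le q_j(1-q_j)$ because $X_j\in[0,1]$. ∎

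The second lemma compares a matrix with its sample estimate. It allows a remainder of small trace, which avoids the logarithm in matrix concentration inequalities.

**Lemma A.2.** *Let $y_1,\dots,y_n$ be independent copies of a vector $y$ with $\|y\|\le1$. Let $A=\mathbb Eyy^T$ and $\hat A=\frac1n\sum_sy_sy_s^T$.*

*(a) $\mathbb E\Psi_m(\hat A)^2\le2\Psi_m(A)^2+5\min\{\operatorname{tr}A,1/n\}$.*

*(b) There is a sample-dependent $B\succeq0$ with $A\preceq4\hat A+B$ and $\mathbb E\operatorname{tr}B\le5\tau_n(A)$.*

*Proof.* (a) If $\operatorname{tr}A<1/n$, use $\Psi_m(\hat A)^2\le(\operatorname{tr}\hat A)^2\le\operatorname{tr}\hat A$. Otherwise let $\kappa=n^{-1/2}$, take $c$ attaining $\Psi:=\Psi_m(A)$, and clip its entries to $[\kappa,1/\kappa]$. This creates no new pair with product below one. Indeed, a product involving a lowered entry is at least one, and no other product decreases.

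On the range of $A$, let $C$ have the eigenvectors of $A$ and the clipped values as eigenvalues. Then $\operatorname{tr}(CA)\le\Psi+\kappa$. Almost surely the range of $\hat A$ lies in that of $A$. Pairing the increasing eigenvalues of $C$ with the decreasing eigenvalues of $\hat A$ gives a sum of at most $\operatorname{tr}(C\hat A)$, by the trace rearrangement inequality. Hence $\Psi_m(\hat A)\le\operatorname{tr}(C\hat A)$. This trace averages $n$ independent variables in $[0,1/\kappa]$, so

$$
\mathbb E\Psi_m(\hat A)^2\le(\Psi+\kappa)^2+\frac{\Psi+\kappa}{n\kappa}=\Psi^2+3\kappa\Psi+2\kappa^2\le2\Psi^2+\frac5n.
$$

(b) Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1/n$. Put $A_1=\Pi A\Pi$ and $A_2=\Pi^\perp A\Pi^\perp$, and define $\hat A_1,\hat A_2$ in the same way from $\hat A$. With $\dagger$ denoting the pseudoinverse,

$$
B_1:=(A_1-\hat A_1)A_1^\dagger(A_1-\hat A_1)=A_1-2\hat A_1+\hat A_1A_1^\dagger\hat A_1\succeq A_1-2\hat A_1 .
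$$

Since $\Pi y=y-\Pi^\perp y$, we also have $\hat A_1\preceq2\hat A+2\hat A_2$. Thus $A=A_1+A_2\preceq4\hat A+B$, where $B=B_1+A_2+4\hat A_2$. By independence,

$$
\mathbb E\operatorname{tr}B_1=\mathbb E\|(A_1^\dagger)^{1/2}(\hat A_1-A_1)\|_F^2\le\frac1n\mathbb E\big[\|\Pi y\|^2\,y^TA_1^\dagger y\big]\le\frac{\operatorname{rank}\Pi}n .
$$

Therefore $\mathbb E\operatorname{tr}B\le\operatorname{rank}\Pi/n+5\operatorname{tr}A_2\le5\tau_n(A)$. ∎

*Proof of Theorem 3.2.* Each pair in $H$ contributes more than $1/2$ to the constraint in Step 2, so $|H|\le2m$. Apply Lemma A.1 with $\ell=2m+2$. Since $\sum_j\rho_j=\psi$, we have $\sum_jX_j=\sum_jq_j\le2m$. So at most $2m$ coordinates of $X$ equal one, and at most $4m+3$ are fractional. Hence $\|w\|_0\le6m+3\le J$. Nonnegativity, the value of $\sum_jw_j$, and unbiasedness follow directly from the lemma.

Condition on the sampled rows, and write $\mathbb E'$ for expectation over the rounding. With $u=w-\mathbf 1$ and $t_j=(1-q_j)/q_j$, Lemma A.1 and Step 3 give

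$$
\mathbb E'uu^T\preceq2\operatorname{diag}(t_j),\qquad t_j\le J_+/m,\qquad t_j\rho_j\le\psi/m.\tag{6}
$$

Expand $u^T(\hat G\circ\hat G)u$ as in (4). The terms in $H$ vanish, and all other terms have $4\hat c_a\hat c_b\ge1$. Therefore

$$
\mathbb E'\,u^T(\hat G\circ\hat G)u\le2\sum_jt_j\sum_{(a,b)\notin H}\hat\lambda_a\hat\lambda_b\hat v_{aj}^2\hat v_{bj}^2\le8\sum_jt_j\rho_j^2\le\frac{8\psi^2}m.\tag{7}
$$

Now apply Lemma A.2 with $y$ a uniformly random row of $Z_+$. Using $G\preceq4\hat G+B$ twice, together with the Schur product theorem, we get

$$
G\circ G\preceq4\hat G\circ G+B\circ G\preceq16\,\hat G\circ\hat G+(4\hat G+G)\circ B.
$$

The diagonal entries of $G$ and $\hat G$ are at most $1/J_+$. The last term is thus positive semidefinite with trace at most $5\operatorname{tr}B/J_+$. By (6),

$$
\mathbb E'L(w)\le16\,\mathbb E'\,u^T(\hat G\circ\hat G)u+\frac{10\operatorname{tr}B}m.\tag{8}
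$$

Every $c$ allowed in the definition of $\Psi_m(\hat G)$ is feasible in Step 2, so $\psi\le\Psi_m(\hat G)$. Also $\min\{\operatorname{tr}G,1/n\}\le\tau_n(G)$. Combining (7), (8) and Lemma A.2 gives

$$
\mathbb EL(w)\le\frac{256\,\Psi_m(G)^2+690\,\tau_n(G)}m .\qquad∎
$$

## B Proof of Theorem 3.5

The upper bound follows from Theorem 3.2, monotonicity, and the option $w=0$. The lower bound follows by taking the larger of the bounds in Propositions B.2 and B.3.

Both propositions use a tension that also underlies lower bounds for quadrature [13]. Diagonal entries force the total weight to be about right. Sparse weights of that total must then be large, which spoils other entries.

### B.1 The cost of keeping few features

Call a family of at most $r^2$ nonzero vectors $f_e\in\mathbb R^r$ *admissible* if each vector has at most two nonzero coordinates and $\sum_ef_{e,a}^2\le\lambda_a$ for every $a$. Put $\Delta(w)=\sum_e(w_e-1)f_ef_e^T$. The *defect* of the family is the infimum of $\|\Delta(w)\|_F$ over real $w$ with $\|w\|_0\le J$. We write $\mathbf e_a$ for the coordinate vectors.

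**Lemma B.1.** *Let $T_0\le1$ and $J_+\ge2r^2$. An admissible family with defect $D$ yields a matrix $Z_+$ in the class defining $\mathcal E$ on which every $J$-sparse $w$ has $L(w)\ge D^2/16$.*

*Proof.* Let $W\in\{\pm1\}^{N\times r}$ consist of $r$ columns of a Hadamard matrix. For each $e$, take $n_e=\lceil J_+\|f_e\|^2/2\rceil$ copies of the column $Wf_e/(2\sqrt{n_e})$. Its squared entries are at most $\|f_e\|^2/(2n_e)\le1/J_+$. This uses at most $J_+/2+r^2\le J_+$ columns, and we set the rest to zero.

Since $W/\sqrt N$ is an isometry, $G$ has the nonzero eigenvalues of $\frac14\sum_ef_ef_e^T\preceq\frac12\operatorname{diag}(\lambda)$. Averaging $w$ over the copies of each column gives a $J$-sparse vector $\bar w$ with $L(w)=\|\Delta(\bar w)\|_F^2/16$. ∎

**Proposition B.2.** *If $T_0\le1$, then $\mathcal E(J,n,\lambda)\ge2^{-16}\min\{\|\lambda\|_2^2,\Psi_{65J}^2/J\}$ for every $n$.*

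*Proof.* Write $\Psi=\Psi_{65J}$, and assume $\Psi>0$. By Lemma B.1, it suffices to find an admissible family with defect at least $\frac1{48}\min\{\|\lambda\|_2,\Psi/\sqrt J\}$.

**Case 1: $T_J\le\Psi/8$.** We read the family off the optimality conditions of a penalized problem. Set $\theta=\Psi/(16J)$ and $h_{ab}=(1-\sqrt{c_ac_b})_+$. Minimize

$$
F(c)=\sum_ac_a\lambda_a+\theta\sum_{a<b}h_{ab}^2
$$

subject to $c_a\ge\Psi/8$ for $a\le J$ and $c_a\ge1$ for $a>J$. On this domain $F$ is continuously differentiable and coercive. Fix a minimizer $c$.

We first show that $F(c)\ge\Psi/2$. If more than $32J$ unordered pairs have $h_{ab}>1/2$, the penalty alone is at least $8J\theta=\Psi/2$. Otherwise, the vector $2c$ has at most $64J$ ordered off-diagonal pairs and $J$ diagonal pairs with product below one. In that case $\sum_a2c_a\lambda_a\ge\Psi$.

For $a\ne b$, let $x_{ab}=\theta h_{ab}\sqrt{c_b/c_a}$. Then

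$$
\partial_aF=\lambda_a-\sum_{b\ne a}x_{ab},\qquad \sqrt{x_{ab}x_{ba}}=\theta h_{ab},\qquad c_ax_{ab}=\theta h_{ab}(1-h_{ab}).\tag{9}
$$

At the minimizer, $0\le\partial_aF\le\lambda_a$, and $\partial_aF=0$ unless $c_a$ is at its lower limit. In particular, the vectors $f_e=\sqrt{x_{ab}}\,\mathbf e_a+\sqrt{x_{ba}}\,\mathbf e_b$, indexed by the pairs $e=\{a,b\}$ with $h_e>0$, form an admissible family. Also $\sum_ac_a\partial_aF\le\Psi/8+T_J\le\Psi/4$. By (9),

$$
\frac\Psi2\le F(c)\le2\theta\sum_eh_e(1-h_e)+\frac\Psi4+\theta\sum_eh_e^2\le2\theta\sum_eh_e+\frac\Psi4 .
$$

Hence $\sum_eh_e\ge2J$.

Let $w$ have support $I$ with $|I|\le J$. Put $u=w-\mathbf 1$ and $R=\|\Delta(w)\|_F/\theta$. Since $h_e\le1$, we have $\sum_{e\notin I}h_e\ge J$. The off-diagonal entries of $\Delta$ give

$$
\sum_eu_e^2h_e^2\le R^2/2.\tag{10}
$$

Let $g_e\in\{1,2\}$ be the number of endpoints $a$ of $e$ with $c_a<1$. At most $J$ indices have $c_a<1$, so the diagonal entries give

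$$
\Big|\sum_eu_eg_eh_e(1-h_e)\Big|=\frac1\theta\Big|\sum_{a:\,c_a<1}c_a\Delta_{aa}\Big|\le\sqrt J\,R.
$$

Outside $I$ we have $u_e=-1$. By Cauchy–Schwarz and (10),

$$
\sum_{e\notin I}h_e(1-h_e)\le\sqrt JR+2\sum_{e\in I}|u_e|h_e\le(1+\sqrt2)\sqrt JR .
$$

Adding $\sum_{e\notin I}h_e^2\le R^2/2$ yields $J\le(1+\sqrt2)\sqrt JR+R^2/2$. This forces $R\ge\sqrt J/3$, so the defect is at least $\Psi/(48\sqrt J)$.

**Case 2: $T_J>\Psi/8$.** Let $s_1$ and $s_2$ be the Euclidean norms of $(\lambda_a)_{a\le J}$ and $(\lambda_a)_{a>J}$. Put $D=\min\{\|\lambda\|_2,T_J/\sqrt J\}$. A defect of $D/4$ suffices. The family $\{\sqrt{\lambda_a}\,\mathbf e_a\}$ has defect $s_2$, so we may assume $s_2<D/4$. Then $s_1\ge3D/4$.

Consider the admissible family

$$
f_{ab}=\sqrt{\lambda_a\lambda_b/T_J}\;\mathbf e_a+(\lambda_a/s_1)\sqrt{\lambda_b}\;\mathbf e_b,\qquad a\le J<b.
$$

For a $J$-sparse $w$, set $s=\sum_{a,b}w_{ab}\lambda_a^2\lambda_b/(s_1^2T_J)$. Then $\sum_{a\le J}(\lambda_a/s_1)\Delta_{aa}=s_1(s-1)$. The vector $(\Delta_{bb}+\lambda_b)_{b>J}$ is $J$-sparse, and its entries sum to $T_Js$. Therefore

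$$
\|\Delta\|_F\ge\max\big\{s_1|s-1|,\ T_J|s|/\sqrt J-s_2\big\}.
$$

One of $|s|$ and $|s-1|$ is at least $1/2$, so the right side is at least $D/4$. ∎

### B.2 The cost of reading few datapoints

**Proposition B.3.** *Under the hypotheses of Theorem 3.5, $\mathcal E(J,n,\lambda)\ge2^{-13}\min\{\|\lambda\|_2^2,\tau_n/J\}$.*

*Proof.* We construct a random instance. Let $\lambda_a'=\lambda_a$ for odd $a$, and $\lambda_a'=\min\{\lambda_a,1/n\}$ for even $a$. For large $N$, form $r$ clusters of rows, where cluster $a$ holds a fraction $\pi_a\in[\lambda_a'/8,\lambda_a'/4]$ of the rows. All remaining rows are zero.

Take a Hadamard matrix of order $J_+\ge2rJ$, and draw its rows $\sigma_1,\dots,\sigma_r$ uniformly without replacement. Every row in cluster $a$ equals $\sigma_a/\sqrt{J_+}$. Finally, permute the $N$ rows uniformly. The nonzero eigenvalues of $G$ are the $\pi_a$, so every realization lies in the class.

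Fix a procedure, and put $s=\sum_jw_j/J_+$. Matrix entries within a cluster have error $s-1$. Entries between clusters $a\ne b$ have error $\langle\sigma_b,\sigma_a\circ w\rangle/J_+$.

Fix an even $b$. Condition on the permutation, the internal randomness, and all $\sigma_a$ with $a\ne b$. These determine whether cluster $b$ is read. If it is not, they also determine $w$. The numbers $\langle\sigma,\sigma_a\circ w\rangle^2$, over all Hadamard rows $\sigma$, sum to $J_+\|w\|^2$, and each is at most $J\|w\|^2$. Since $\sigma_b$ is uniform on all but $r-1$ of these rows, the conditional mean squared error between clusters $a$ and $b$ is at least

$$
\frac{\|w\|^2}{2J_+^2}\ge\frac{s^2}{2J}.
$$

Let $P=\sum_{a\text{ odd}}\pi_a$ and $Y_0=\sum_{b\text{ even}}\pi_b$. Let $Y\le Y_0$ be the total mass of the unread even clusters. Using $(s-1)^2+s^2\ge1/2$, we get

$$
\mathbb EL\ge\mathbb E\Big[\|\pi\|_2^2(s-1)^2+\frac{PY}Js^2\Big]\ge\frac{\mathbb EY}{2Y_0}\min\Big\{\|\pi\|_2^2,\frac{PY_0}J\Big\}.
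$$

Because of the random permutation, each newly read row is marginally uniform. An even cluster $b$ is thus read with probability at most $n\pi_b\le1/4$, and so $\mathbb EY\ge Y_0/2$.

Monotonicity of $\lambda$ gives $\|\pi\|_2^2\ge\|\lambda\|_2^2/128$, $P\ge T_0/16\ge1/64$, and $Y_0\ge\frac1{16}\sum_{a\ge2}\min\{\lambda_a,1/n\}$. The last sum is at least $1/n$ because $T_1\ge1/n$, so it is at least $\tau_n/2$. Substituting proves the bound on average over the instances, and hence for one of them. ∎

## C Proof of Corollary 3.6

By rearrangement, a minimizer $c$ in the definition of $\Psi_m$ may be taken nondecreasing.

We first verify (5). The choice $c=\mathbf 1$ gives $\Psi_m\le T_0$. If $r>m$, feasibility forces $c_1c_{m+1}\ge1$. Multiplying $\Psi_m\ge c_1T_0$ by $\Psi_m\ge c_{m+1}T_m$ gives $\Psi_m^2\ge T_0T_m$. If $m=d^2$ and $r>d$, feasibility forces $c_{d+1}\ge1$, so $\Psi_{d^2}\ge T_d$. For the last inequality, take $c_a=\kappa$ for $a\le d$ and $c_a=1/\kappa$ otherwise, with $\kappa=\sqrt{T_d/T_0}$. The cases with an empty tail are immediate.

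**Part (a).** We show that $\Psi_m^2\asymp m^{1-\alpha}(\log m)^{\alpha+1}$ for $m\ge4$ and $r\ge16m$. Since $\tau_n\asymp n^{1/\alpha-1}$ for $r\ge n^{1/\alpha}$, Theorem 3.5 then gives the claim.

For the upper bound, let $d\asymp m/\log m$ be the largest integer with $d(1+\log d)\le m$. Take $c_a=(\min\{a,d\}/\sqrt d)^{\alpha-1}$. Then $c_ac_b<1$ only if $ab<d$, which holds for at most $m$ pairs. Summing gives $\sum_ac_a\lambda_a\lesssim d^{(1-\alpha)/2}(1+\log d)$.

For the lower bound, let $n_a=\#\{b:c_ac_b<1\}$ and $h=\lceil\frac12\log_2m\rceil$. The $n_a$ are nonincreasing and sum to at most $m$, so $\sum_{i=0}^{h-1}2^in_{2^i}\le2m$. Hence a set $I$ of at least $h/2$ of these indices satisfies $2^in_{2^i}\le4m/h$.

Let $2^\ell$ be the least power of two above $4m/h$. Then $\ell\ge h$ and $2^{\ell+1}\le r$. For $i\in I$ we have $n_{2^i}<2^{\ell-i}$, so $c_{2^i}c_{2^{\ell-i}}\ge1$. With $t_i=\sum_{2^i\le a<2^{i+1}}\lambda_a\asymp2^{i(1-\alpha)}$,

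$$
2\Psi_m\ge\sum_{i\in I}\big(c_{2^i}t_i+c_{2^{\ell-i}}t_{\ell-i}\big)\ge2\sum_{i\in I}\sqrt{t_it_{\ell-i}}\gtrsim h\,(m/h)^{(1-\alpha)/2}.
$$

**Part (b).** By (5) and monotonicity in $m$, we have $\log(1/\Psi_m)\asymp m^{\beta/2}$ for large $m$, provided $r>\lceil\sqrt m\rceil$. Proposition B.2 gives necessity. Sufficiency follows from Theorem 3.2, since $\tau_n\le m/n+T_m\le m/n+4\Psi_m^2$. ∎

## D Proof of Theorem 3.7

For an integer $d\ge1$ chosen below, let $N=\lceil2(d+1)^\alpha\rceil$. Place $N-d$ datapoints at the origin. Place the other $d$ at $x_i=t(2i+U_i)\mathbf e_1$, where the $U_i$ are independent and uniform on $[0,1]$. List the data in uniformly random order.

Distinct locations are at least $t$ apart. By the Riemann–Lebesgue lemma, their $(d+1)\times(d+1)$ kernel matrix tends to half the identity as $t\to\infty$, uniformly in the $U_i$. For large $t$, the eigenvalues of $K/N$ are therefore bounded by $1$, followed by $d$ copies of $1/N$, followed by zeros. So every realization is $\alpha$-regular.

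Let $\xi_i=(\cos(\omega_j^Tx_i+\vartheta_j))_j$. Almost surely, the first coordinates of the $\omega_j$ are linearly independent over the rationals. Given such features, every nonconstant Fourier coefficient of the phase vector $(\omega_j^Tx_i+\vartheta_j)_j$ is $O(1/t)$. Hence the matrix with rows $\xi_1,\dots,\xi_d$ converges in law to a matrix of independent cosines of uniform angles.

Given $w$ with support $I$, where $|I|\le J$, set $y_j=(w_j-1)\cos\vartheta_j/J_+$ and $s=\sum_jy_j\cos\vartheta_j$. At least half of the datapoints are at the origin, so

$$
L(w)\ge\frac{s^2}4+\frac1N\sum_{i=1}^d\langle\xi_i,y\rangle^2.\tag{11}
$$

By symmetry, $\sum_j\cos^2\vartheta_j\ge J_+/2$ with probability $1/2$. On this event,

$$
\frac14\le\frac1{J_+}\sum_{j\notin I}\cos^2\vartheta_j=\sum_{j\in I}y_j\cos\vartheta_j-s\le\sqrt J\|y\|+|s|,
$$

and therefore

$$
|s|\ge1/8\quad\text{or}\quad\|y\|^2\ge1/(64J).\tag{12}
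$$

**Part (a).** We use the following result [17, Theorem 4.6.1]. A $d\times\ell$ matrix with independent, centered, isotropic rows of bounded subgaussian norm has least singular value at least $\sqrt d-C(\sqrt\ell+\eta)$, with probability at least $1-2e^{-\eta^2}$. Here $C$ depends only on the subgaussian bound.

Given the features, $y$ lies in one of $\binom{J_+}J$ fixed subspaces of dimension at most $J+1$. Take $d=\lceil C'J\log(eJ_+/J)\rceil$ with $C'$ a large absolute constant. Apply the cited result to $\sqrt2$ times the limiting matrix, restricted to each subspace. By a union bound, with probability at least $0.99$ the limiting matrix satisfies

$$
\sum_i\langle\xi_i,y\rangle^2>d\|y\|^2/8
$$

for all nonzero $y$ in these subspaces. This is an open condition on the matrix. By the portmanteau theorem and Fatou's lemma, it holds with probability at least $0.9$ for large finite $t$.

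By (11) and (12), with probability at least $0.4$ every $J$-sparse $w$ has $L(w)\ge d/(512NJ)$. This is of order $d^{1-\alpha}/J$. Fubini's theorem supplies a fixed data set.

**Part (b).** Take $d=\lfloor n^{1/\alpha}\rfloor$, so that $N\ge2n$. For large $t$, with probability at least $0.9$ over the features, the conditional second-moment matrix of every $\xi_i$ has least eigenvalue at least $1/4$. Fix features for which this holds and $\sum_j\cos^2\vartheta_j\ge J_+/2$. Such features have probability at least $0.4$.

Let $d'$ be the number of unread points among $x_1,\dots,x_d$. The random order gives $\mathbb Ed'\ge d/2$. Whether $x_i$ is read does not depend on $U_i$, and if it is unread then neither does $w$. Integrating over $U_i$ in the corresponding term of (11), and then using (12), gives

$$
\mathbb EL\ge\mathbb E\Big[\frac{s^2}4+\frac{d'\|y\|^2}{4N}\Big]\ge\frac{\mathbb Ed'}{256NJ}\ge\frac d{512NJ}.
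$$

This is of order $n^{1/\alpha-1}/J$. Average over the features, and then fix the data set. ∎

## E Analysis of earlier bounds

**The Frank–Wolfe bound.** In [1], each feature $j$ gives a vector $R_j$ of products over the sampled pairs $i<i'$. Let $P$ be the convex hull of the positive rescalings of the $R_j$ used there. The coefficient in (2) satisfies $\nu^2=1-(\varrho/\operatorname{diam}P)^2$, where $\varrho$ is the distance from $\sum_jR_j$ to the relative boundary of $P$.

Suppose, as in [1], that the sums $x_i+x_{i'}$ are distinct and that $Q$ has a density. Let $S'$ be the number of distinct sampled pairs. The functions

$$
(\omega,\vartheta)\mapsto\cos(\omega^Tx_i+\vartheta)\cos(\omega^Tx_{i'}+\vartheta)
$$

are analytic. They are linearly independent, because their second Fourier coefficients in $\vartheta$ are multiples of distinct characters of $\omega$. Almost surely, then, the $R_j$ span a space of dimension $\min\{J_+,S'\}$. So $D:=\dim P\ge\min\{J_+,S'\}-1$. We may assume $D\ge1$.

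The polytope $P$ has at most $J_+$ vertices and contains a $D$-dimensional ball of radius $\varrho$. Comparing Gaussian widths gives $\varrho\sqrt{D/2}\le\operatorname{diam}P\cdot\sqrt{2\log J_+}$. Since $\varrho\le\operatorname{diam}P/2$, we also have $\log(1/\nu)\le(\varrho/\operatorname{diam}P)^2$. Hence

$$
\frac{\log J_+}{\log(1/\nu)}\ge\frac{\min\{J_+,S'\}-1}4 .
$$

The proof in [1] takes the largest $\nu$ over all samples, so we may take $S'=\min\{S,\binom N2\}$. For $S\ge J_+$, this proves the claim made after (2). Our results cover this range as well: $J\ge J_+$ permits $w=\mathbf 1$, and $J\ge9N^2$ gives $\Psi_m(G)=0$ in Corollary 3.3.

**The quadrature bound.** Let $d=\lceil4\sqrt m\rceil$. Apply the construction of Lemma B.1, with $J_+$ large, to the vectors $f_{ab}=d^{-(\alpha+1)/2}(\mathbf e_a+\mathbf e_b)$ for $a<b\le d$. Then $G$ has rank at most $d$ and eigenvalues at most $d^{-\alpha}$, so its $a$th eigenvalue is at most $a^{-\alpha}$.

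The nonzero $\mu_i$ are the nonzero eigenvalues of

$$
\sum_e\frac{J_+}{16n_e}(f_e\otimes f_e)(f_e\otimes f_e)^T.
$$

Its principal submatrix on the coordinates $(a,b)$ with $a<b$ is diagonal, with $\binom d2\ge2m$ entries of order $d^{-\alpha-1}$. By interlacing, the right side of (3) is $\Omega(m^{-(\alpha+1)/2})$. On the same input, Theorem 3.2 gives $O(m^{-\alpha}\log^{\alpha+1}m)$ once $n\ge m^\alpha$. Closing this gap by quadrature would require a suitable change of measure, which Steps 2 and 3 of Algorithm 1 supply.

On other inputs (3) can be the smaller bound, and both can be had at once. In Step 4, also preserve the inner products of $w$ with the top $m$ eigenvectors of $\hat G\circ\hat G$. The support then has size at most $8m+3$, and (7) and (8) still hold. By (6), the left side of (7) is also at most $\frac2m\sum_{i>m}\hat\mu_i$, where the $\hat\mu_i$ are the eigenvalues of $J_+\hat G\circ\hat G$.

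The mean of this matrix is $(1-\frac1n)J_+G\circ G$ plus a positive semidefinite matrix of trace at most $\operatorname{tr}G/n\le\tau_n$. Projecting off the top $m$ eigenvectors of $G\circ G$ gives $\mathbb E\sum_{i>m}\hat\mu_i\le\sum_{i>m}\mu_i+\tau_n$. For this variant, the error bound of Theorem 3.2 therefore holds with $\Psi_m^2$ replaced by $\min\{\Psi_m^2,\sum_{i>m}\mu_i\}$.
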